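# Power and sample size for the longitudinal rank sum test: a calculation that is exact up to rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Longitudinal Rank Sum Test (LRST) combines several outcomes and visits into one test of treatment efficacy. Ghosh, Xu and Luo gave first-order formulas for its power and sample size, without error bounds. We derive a closed-form power formula with error $O(N^{-3/2})$, where $N$ is the total sample size, and a longer formula with error $O(N^{-2+\varepsilon})$ for jointly continuous outcomes. The latter accuracy is impossible for the rank sum with a nonrandom denominator, and is due to the variance estimator. For a small effect $\theta$, we locate the sample size at which the target power is reached to within $O(\theta)$ of a subject. The first-order formula can be wrong by order $1/\theta$ subjects. Cramér's condition is not needed, so continuous, mixed and generic ordinal outcomes are covered.

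## 1 Introduction

Trials in Alzheimer's and Parkinson's disease follow each patient on several clinical scales over a series of visits. The scales are often ordinal and skewed, and the arms often differ in size. Rank-based global tests in the tradition of O'Brien [1] suit such data. The Longitudinal Rank Sum Test (LRST) of Xu et al. [2] averages rank differences over all outcomes and visits and divides by an estimated standard error.

Ghosh et al. [3, Theorems 2 and 3] obtained the power and sample size of the LRST from its normal limit. The usual planning formulas for a single outcome are also of first order [4, 5], as is a recent worst-case analysis of them [6]. One additional subject changes the power by an amount of order $1/N$. Finding the minimum sample size therefore requires an error of smaller order than $1/N$, which a normal limit does not provide.

Several more accurate approximations are known. Chang et al. [7] obtained errors of order $N^{-1/2}$ for Studentized two-sample U-statistics. Bickel and van Zwet [8] expanded the power of univariate, non-Studentized rank tests under smooth location alternatives, with error $o(N^{-1})$. Edgeworth expansions exist for one-sample U-statistics [9, 10] and their Studentized versions [11, 12]. For general symmetric statistics, Bentkus et al. [13] obtained the error $O(N^{-1})$, and Götze and Bloznelis [14] obtained $O(N^{-1-\nu})$ with $\nu<1/1200$. These two general theorems assume a Cramér condition, which fails when all outcomes have finitely many levels.

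This article makes four contributions: (1) a closed-form expression for the power of the LRST with error $O(N^{-3/2})$, (2) a refinement whose error is smaller than the atoms of the rank sum itself, (3) a sample size formula that is exact up to rounding for small effects, and (4) a verification of the assumptions for continuous, mixed and ordinal data. The proofs build on conditioning arguments from [9, 13] and on the use of finitely many nonzero eigenvalues in [10, 15]. Our arithmetic assumption is a finite-range form of the weak Cramér condition of Angst and Poly [16]. Smoothing by an irrational allocation ratio is due to Decrouez and Hall [17], and the effect of Studentizing a lattice sum was studied for Student's statistic by Götze and van Zwet [18]. The additional step here is to use the interaction between two control subjects, created by the variance estimator, at frequencies where the rank sum provides no smoothing.

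Section 2.1 reviews the test, Section 2.2 states the power and sample size results, and Section 2.3 verifies their conditions. Section 3 works through three examples, and Section 4 discusses limitations. The theorems are proved in the appendices.

## 2 Methods

### 2.1 Overview of the test

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be the independent records of the control and treated subjects. Each record contains $K$ outcomes at $T$ visits, which may be dependent and may have ties. Put $N=m+n$, $\lambda=m/n$, $p=m/N$ and $\bar p=n/N$. Define
$$
h(x,y)=\frac1{TK}\sum_{t,k}\operatorname{sgn}(y_{tk}-x_{tk}),\qquad \theta=Eh(X,Y),\qquad \hat\theta=\frac1{mn}\sum_{i,j}h(X_i,Y_j).
$$
The parameter $\theta$ is the overall treatment effect, written $\bar\theta$ in [3]. Let $h_{i\cdot}$ and $h_{\cdot j}$ be the row and column means of $h(X_i,Y_j)$, and set
$$
\hat a=\frac1m\sum_i(h_{i\cdot}-\hat\theta)^2,\qquad \hat b=\frac1n\sum_j(h_{\cdot j}-\hat\theta)^2,\qquad \hat V=\frac{\hat a}m+\frac{\hat b}n .
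$$
The difference of average mid-ranks equals $N\hat\theta/2$. Its variance estimator in [2, 3], with a tied comparison counted as one half, equals $N^2\hat V/4$. Thus $T_{LRST}=\hat\theta/\hat V^{1/2}$. With $z=\Phi^{-1}(1-\alpha)$ and $\alpha<1/2$, the exact power is
$$
\mathcal P=P\big(\hat\theta>z\hat V^{1/2}\big).
$$

Write $h(x,y)=\theta+f(x)+g(y)+q(x,y)$, where $f(x)=Eh(x,Y)-\theta$ and $g(y)=Eh(X,y)-\theta$. Put
$$
a=Ef(X)^2,\qquad b=Eg(Y)^2,\qquad \sigma^2=\frac ap+\frac b{\bar p},\qquad V=\frac{\sigma^2}N,\qquad \delta=\frac{\sqrt N\,\theta}{\sigma}-z .
$$
In the notation of [3], $a=4\boldsymbol J^\top\boldsymbol C\boldsymbol J/T^2$ and $b=4\boldsymbol J^\top\boldsymbol D\boldsymbol J/T^2$. For a target power $\pi_0$, the formulas of that paper read
$$
\mathcal P\approx\Phi(\delta),\qquad N_0=\frac{\sigma^2(z+u)^2}{\theta^2},\qquad u=\Phi^{-1}(\pi_0). \tag{1}
$$

### 2.2 Power and sample size calculation

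#### 2.2.1 Conditions

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $q$, viewed as an integral operator from $L^2(G)$ to $L^2(F)$. Define
$$
\Gamma(s)=2-\big|Ee^{\mathrm isf(X)}\big|^2-\big|Ee^{\mathrm i\lambda sg(Y)}\big|^2 .
$$
For a constant $c_0\in(0,1)$ and an integer $r\ge12$, we use three conditions.

- **(C1)** $\lambda,z\in[c_0,1/c_0]$ and $a+b\ge c_0$.
- **(C2)** $\mu_r\ge c_0$.
- **(C3)** $\Gamma(s)\ge N^{-1/2}$ for $c_0\le s\le N^{2/r}$.

Condition (C1) is the nondegeneracy implicit in (1). Condition (C2) requires enough distinct levels across the whole record. Condition (C3) prevents the weighted scores of the two arms from lying very close to a common lattice.

#### 2.2.2 Correction terms

Let $g^*(x)=E[q(x,Y)g(Y)]$ and $f^*(y)=E[f(X)q(X,y)]$. Assign each subject the scores
$$
(\xi,\zeta)=\Big(\frac{f(X)}{p\sigma},\frac{g^*(X)}{p\bar p\sigma^2}\Big)\ \text{ (control)},\qquad
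(\xi,\zeta)=\Big(\frac{g(Y)}{\bar p\sigma},\frac{f^*(Y)}{p\bar p\sigma^2}\Big)\ \text{ (treated)}.
$$
Write $\langle\cdot\rangle$ for the expectation over a subject who is a control with probability $p$. Define
$$
v_0=\frac{Eq^2}{p\bar p\sigma^2},\qquad v_1=\frac{a/p^2+b/\bar p^2}{\sigma^2},\qquad v_2=\frac{a^2/p^3+b^2/\bar p^3}{\sigma^4},
$$
$$
\gamma=\langle\xi^3+2\xi\zeta\rangle,\qquad \kappa=\langle\xi^3+3\xi\zeta\rangle,\qquad \omega=\langle\xi^4+4\xi^2\zeta+4\zeta^2\rangle-v_2,
$$
$$
\chi=\langle\xi^4+8\xi^2\zeta+6\zeta^2\rangle-3v_2,\qquad \rho=\langle\xi^4+12\xi^2\zeta+12\zeta^2\rangle-3v_2 .
$$
These numbers depend on $(F,G,\lambda)$ but not on $N$. With $H_j$ the Hermite polynomials ($H_0=1$, $H_1=x$, $H_2=x^2-1,\dots$), put
$$
A=\frac{z\gamma}2H_1+\frac\kappa6H_2,
$$
$$
\begin{aligned}
B={}&-z\Big(v_0-\frac{v_1}2-\frac\omega8\Big)-\Big(\frac{v_0}2+\frac{z^2\omega}8\Big)H_1-\frac{z(2\chi-\gamma^2)}8H_2\\
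&-\Big(\frac\rho{24}+\frac{z^2\gamma^2}8\Big)H_3-\frac{z\gamma\kappa}{12}H_4-\frac{\kappa^2}{72}H_5 .
\end{aligned}
$$
Finally, let
$$
\Delta=\frac{\hat V}V-1,\qquad W=\frac{\hat\theta-\theta}{\sqrt V}-z\Big(\frac\Delta2-\frac{\Delta^2}8+\frac{\Delta^3}{16}\Big).
$$
Each moment of $W$ is a combination of integrals of products of $h$, and the number of terms is bounded in $N$.

#### 2.2.3 Power calculation

**Theorem 1.** *Assume (C1)–(C3), and let $\phi=\Phi'$.*

*(a) There is a constant $C$, depending only on $c_0$ and $r$, such that*
$$
\Big|\mathcal P-\Phi(\delta)-\phi(\delta)\Big\{\frac{A(\delta)}{\sqrt N}+\frac{B(\delta)}N\Big\}\Big|\le CN^{-3/2}. \tag{2}
$$

*(b) For each $\beta<2-4/r$ there is a constant $C$, depending only on $c_0$, $r$ and $\beta$, such that*
$$
\Big|\mathcal P-\Phi(\delta)-\phi(\delta)\sum_{j=1}^{15}\frac{EH_j(W)}{j!}H_{j-1}(-\delta)\Big|\le CN^{-\beta}. \tag{3}
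$$

The proof is in Appendix A. The constants do not otherwise depend on $T$, $K$ or $\theta$, and the choice $\theta=0$ gives the type I error. The proof applies to any measurable kernel with $|h|\le1$. When $q=g=0$ and $\theta=0$, the expression in (2) reduces algebraically to the classical expansion for the Studentized mean [19, Section 2.6].

Part (b) depends on Studentization. For fixed $T$ and $K$, the statistic $\hat\theta$ is a multiple of $1/(TKmn)$ and has standard deviation of order $N^{-1/2}$. It therefore has atoms of mass at least $cN^{-3/2}$, and no continuous function approximates its distribution function to a smaller order. In contrast, (3) allows every $\beta<5/3$ already when $r=12$.

#### 2.2.4 Sample size calculation

Fix $\pi_0\in(\alpha,1)$. With $A$, its derivative $A'$, and $B$ evaluated at $u=\Phi^{-1}(\pi_0)$, define
$$
N_*=N_0-\frac{2A}{z+u}\sqrt{N_0}+\frac{2AA'-2B-uA^2}{z+u}-\frac{A^2}{(z+u)^2}. \tag{4}
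$$

**Theorem 2.** *There is a constant $C$, depending only on $c_0,r,\alpha,\pi_0$, with the following property. Suppose that $0<\theta\le1/C$, $N\ge C$ and (C1) holds. If $N_0/2\le N\le2N_0$, assume also (C2) and (C3). Then*
$$
\mathcal P>\pi_0\ \text{ if }\ N\ge N_*+C\theta,\qquad\quad \mathcal P<\pi_0\ \text{ if }\ N\le N_*-C\theta .
$$

The proof is in Appendix B. It does not assume that the exact power is monotone in $N$. The undecided interval has length $O(N_0^{-1/2})$, so for small effects it contains at most one integer.

### 2.3 Practical verification of the conditions

Fix $T$, $K$ and $\alpha$, and let $\|\cdot\|_{TV}$ denote total variation. Call a baseline $(F_0,G_0,\lambda_0)$ *regular* if its kernel $q$ has rank at least 12 and its function $\Gamma$ satisfies $\inf_{s\ge s_0}s^{5/2}\Gamma(s)>0$ for every $s_0>0$.

**Theorem 3.** *Given a regular baseline and $M<\infty$, there is $c_0>0$ such that (C1)–(C3) hold with $r=12$ whenever $N$ is large enough and*
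$$
\|F-F_0\|_{TV}+\|G-G_0\|_{TV}+|\lambda-\lambda_0|\le MN^{-1/2}.
$$
*The baseline is regular in each of the following cases.*

*(i) For some $(t,k)$, the marginal $G_{0,tk}$ is continuous, and under $F_0$ the conditional law of $X_{tk}$ given the other coordinates is almost surely absolutely continuous with respect to $G_{0,tk}$. In this case any fixed $r\ge12$ may be used, so (3) holds for every $\beta<2$.*

*(ii) Measurement $(t,k)$ has $L_{tk}$ ordered levels, with $\sum_{t,k}\lfloor(L_{tk}-1)/2\rfloor\ge6$. All joint cell probabilities in both arms are positive, and those of $G_0$ lie outside a fixed set of Lebesgue measure zero.*

*(iii) The pair $(F_0,G_0)$ is arbitrary subject to $a,b>0$ and $\operatorname{rank}q\ge12$, and $\lambda_0$ lies outside a set of Lebesgue measure zero that depends on this pair.*

The proof is in Appendix C. Case (i) includes all nonsingular Gaussian models and allows the other coordinates to be ordinal. For case (ii), one five-point scale recorded at three visits is enough. Since $\theta=O(N^{-1/2})$ when $N\le2N_0$, Theorems 2 and 3 give the following result.

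**Corollary 1.** *Fix a regular baseline with rational allocation ratio, so that the admissible totals $N$ are the multiples of an integer $\ell$. Fix $M$ and $\pi_0$. There is $C$ such that the following holds whenever $0<\theta\le1/C$ and $\|F-F_0\|_{TV}+\|G-G_0\|_{TV}\le M\theta$. If $N_*$ is farther than $C\theta$ from every multiple of $\ell$, then an admissible total $N\ge C$ has power at least $\pi_0$ if and only if*
$$
N\ge\ell\,\lceil N_*/\ell\rceil .
$$
*Otherwise the same equivalence holds except possibly at the one multiple of $\ell$ nearest to $N_*$.*

## 3 Analytical Examples

### 3.1 Unequal allocation

In Corollary 1, take $F_0=G_0$. At the baseline, $g=-f$ and $q$ is antisymmetric. Hence $\langle\xi\zeta\rangle=0$ and $\gamma=\kappa=(\lambda^{-1}-\lambda)Ef^3/(\sigma Ef^2)$. These quantities change by $O(\theta)$ under the alternative, so
$$
N_*-N_0=\Big(\lambda-\frac1\lambda\Big)\frac{Ef^3}{Ef^2}\cdot\frac{3zu+u^2-1}{3\theta}+O(1),
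$$
with the moments taken at the baseline.

For ordinal data, $Ef^3$ is a polynomial in the cell probabilities. It is nonzero when the lowest and highest cells carry all the mass in unequal positive parts, and so it is nonzero almost everywhere. At conventional levels and powers, a 2:3 allocation therefore makes (1) wrong by order $1/\theta\asymp\sqrt{N_0}$ subjects for almost every baseline of this kind.

### 3.2 Equal allocation

Take $T=K=1$ and $\lambda=1$. Let $F$ and $G$ have densities $(1-\vartheta x)/2$ and $(1+\vartheta x)/2$ on $[-1,1]$. Then $\theta=2\vartheta/3$ and $f(x)=g(-x)=-x-\vartheta(x^2/2+1/6)$. Integration gives
$$
Ef^3=Eg^3=-\tfrac25\theta+O(\theta^2),\qquad E[f(X)q(X,Y)g(Y)]=-\tfrac1{15}\theta+O(\theta^2).
$$
Thus $\sigma\gamma=-16\theta/5+O(\theta^2)$ and $\sigma\kappa=-18\theta/5+O(\theta^2)$. At $\theta=0$ we have $\zeta=(1-\xi^2)/2$, $\langle\xi^4\rangle=9/5$ and $(v_0,v_1,v_2)=(1,2,1)$. Formula (4) becomes
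$$
N_*-N_0=\frac{16zu+6(u^2-1)}5+\frac{10u-16z(u^2-1)-3(u^3-3u)}{10(z+u)}+O(\theta).
$$
For $\alpha=0.05$, the limiting correction is about 4.96 subjects at 80% power and about 7.6 subjects at 90% power.

### 3.3 A lattice configuration

Condition (C3) cannot simply be omitted. Let $T=K=1$ and $m=n$, and let $F=G$ be uniform on $\{1,\dots,13\}$. Then (C1) holds, and (C2) holds by the rank computation in Appendix C. We show that the left side of (2) is not $o(N^{-1/2})$ uniformly in $z\in[1,2]$.

Let $\psi\ge0$ be a nonzero smooth function supported in $[1,2]$, and put $\tau=26\pi n\sqrt V\asymp\sqrt N$. If the error were $o(N^{-1/2})$, integration by parts in $z$ would give $E[\psi(T_{LRST})e^{\mathrm i\tau T_{LRST}}]\to0$.

Here $f(x)=(14-2x)/13$, and direct summation shows that $f^2+2g^*$ is constant. In the notation of Appendix A.2, all $d_\nu$ vanish, $T_{LRST}=L+Q+O_P(1/N)$, and $e^{\mathrm i\tau L}=1$.

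Let $U,U'$ be the centered cell frequencies of the two arms, multiplied by $\sqrt n$. Then $L$ is a linear function of $U-U'$, and antisymmetry gives $\tau Q=13\pi(U-U')^\top q\,(U+U')$. In the Gaussian limit, $U-U'$ and $U+U'$ are independent. Given $U-U'$, the variable $\tau Q$ is then centered normal, with a positive characteristic function. The expectation above therefore has a positive limit, a contradiction.

## 4 Conclusion

Two explicit corrections turn the first-order sample size of the LRST into one that is exact up to rounding for small effects. They involve moments of only two scores per subject, whatever the number of outcomes and visits. They matter most when the allocation is unequal and the average rank is skewed.

The results have limitations. We have not computed the constants, so the theorems do not certify a particular small trial. As in (1), the design distributions are treated as given, and the error from estimating them in a pilot study is not covered. We do not claim that the rank threshold 12 or the exponent $2-4/r$ is optimal.

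## Appendix A: Proof of Theorem 1

### A.1 Setup and three lemmas

We may assume that $3/2\le\beta<2-4/r$ and that $N$ is large. Constants $C,c>0$ depend only on $c_0,r,\beta$ and any moment order indicated. In this appendix $t$ is a frequency and $k$ is a count.

List the subjects as $Z_1,\dots,Z_N$, controls first. Indices $i,i'$ refer to controls, $j,j'$ to treated subjects when they label data, and $\nu,\nu'$ to either arm.

A statistic has a Hoeffding decomposition $U=\sum_IU_I$, where $U_I$ depends on $(Z_\nu)_{\nu\in I}$ and is centered in each of these variables. Its *degree* is the largest $|I|$ with $U_I\ne0$. Write $U\in\mathcal S(\varrho)$ if the degree is bounded and $|U_I|\le C\varrho N^{-|I|/2}$ for all $I$.

We also use an elementary bound. If a random variable $\Theta$ takes values in an interval of length 2 and $\Theta'$ is an independent copy, then
$$
1-|Ee^{\mathrm i\Theta}|^2=E[1-\cos(\Theta-\Theta')]\ge\tfrac23\operatorname{Var}\Theta. \tag{5}
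$$

**Lemma 1.** *Let $U\in\mathcal S(\varrho)$ and $U'\in\mathcal S(\varrho')$. Then $UU'\in\mathcal S(\varrho\varrho')$, and its degree is at most the sum of the two degrees. Moreover, for a set $\mathcal B$ of $k\ge1$ subjects, an integer $d\ge0$ and any $\ell<\infty$,*
$$
\Big\|\sum_{|I\cap\mathcal B|\ge d}U_I\Big\|_\ell\le C_\ell\,\varrho\,(k/N)^{d/2}.
$$

*Proof.* The product $U_IU'_J$ has components only on sets $M$ with $I\triangle J\subseteq M\subseteq I\cup J$. Each is bounded by $2^{|M|}\sup|U_IU'_J|$. For fixed $M$, there are $O(N^l)$ such pairs $(I,J)$ with $|(I\cup J)\setminus M|=l$, and they satisfy $|I|+|J|\ge|M|+2l$. Summing proves the first claim.

For the second claim, take $\ell$ even and expand the $\ell$th power. A product of components has mean zero unless each of its indices occurs at least twice. Consider the remaining products with $l_1$ index occurrences in $\mathcal B$ and $l_2$ outside it. There are $O(k^{l_1/2}N^{l_2/2})$ of them, each bounded by $C\varrho^\ell N^{-(l_1+l_2)/2}$. The claim follows because $l_1\ge d\ell$. ∎

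**Lemma 2.** *Let $\Theta=\sum_\nu\psi_\nu(Z_\nu)$ be real, $\varphi_\nu=Ee^{\mathrm i\psi_\nu(Z_\nu)}$ and $\Lambda=\sum_\nu(1-|\varphi_\nu|^2)$. If $R$ is real and has degree at most $D$, then for every integer $\ell\ge1$,*
$$
|Ee^{\mathrm i(\Theta+R)}|\le C_{\ell,D}\big(e^{-\Lambda/4}+\|R^\ell\|_2\big).
$$

*Proof.* The component of $e^{\mathrm i\Theta}$ on $I$ has squared norm $\prod_{\nu\in I}(1-|\varphi_\nu|^2)\prod_{\nu\notin I}|\varphi_\nu|^2$. Since $\mathbf 1\{|I|\le d\}\le2^{d-|I|}$, the sum of these numbers over $|I|\le d$ is at most
$$
2^d\prod_\nu\big\{1-\tfrac12(1-|\varphi_\nu|^2)\big\}\le2^de^{-\Lambda/2}.
$$
By the Cauchy–Schwarz inequality, $|Ee^{\mathrm i\Theta}R^l|\le2^{lD/2}e^{-\Lambda/4}\|R^l\|_2$. Now expand $e^{\mathrm iR}$ through order $\ell-1$, and use $\|R^l\|_2\le1+\|R^\ell\|_2$ for $l<\ell$. ∎

**Lemma 3.** *Let $S_1,\dots,S_l$ be identically distributed, and let them and $X$ be independent. Let $\varkappa(X,S_1)$ be centered in each argument and bounded by $M$, with $d$th singular value at least $\mu>0$. For any real measurable $\psi$ and any $\tau>0$, put*
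$$
\varphi=E\Big[\exp\Big\{\mathrm i\psi(X)+\mathrm i\tau\sum_{\nu=1}^l\varkappa(X,S_\nu)\Big\}\,\Big|\,S_1,\dots,S_l\Big].
$$
*Then for every $\eta>0$,*
$$
P(1-|\varphi|^2\le\eta^2)\le C_{M,\mu,d}\Big\{(\eta+\tau)\Big(1+\frac1{\tau\sqrt l}\Big)\Big\}^d .
$$

*Proof.* Take a fresh collection $\mathcal X$ of $d$ independent pairs $(X^{(a)},\tilde X^{(a)})$ of independent copies of $X$. Define
$$
v(s)=\big(\varkappa(X^{(a)},s)-\varkappa(\tilde X^{(a)},s)\big)_{a\le d},
$$
and let $\Sigma$ be the covariance matrix of $v(S_1)$ given $\mathcal X$.

Let $e_1,\dots,e_d$ be the leading left singular functions of $\varkappa$, and let $\mathsf D$ be the matrix with entries $e_b(X^{(a)})-e_b(\tilde X^{(a)})$. Then $\Sigma\succeq\mu^2\mathsf D\mathsf D^\top$. The rows of $\mathsf D$ are independent with second moment matrix $2I_d$, so $E(\det\mathsf D)^2=2^dd!$. Hence $E\det\Sigma\ge\mu^{2d}$. Because $\Sigma$ is bounded, there is $c_1>0$ such that the event $E_1=\{\Sigma\succeq c_1I_d\}$ has probability at least $2c_1$.

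Put $\Theta_a=\psi(X^{(a)})-\psi(\tilde X^{(a)})+\tau\sum_\nu v_a(S_\nu)$. Given the $S_\nu$, the variable $1-\cos\Theta_a$ has mean $1-|\varphi|^2$. Let $E_2$ be the event that every $\Theta_a$ is within $C_1\eta$ of $2\pi\mathbb Z$. If $C_1$ is large, Markov's inequality shows that $E_2$ has conditional probability at least $1-c_1$ whenever $1-|\varphi|^2\le\eta^2$. As $E_1$ is independent of the $S_\nu$,
$$
c_1P(1-|\varphi|^2\le\eta^2)\le P(E_1\cap E_2).
$$

Set $J=\lfloor c_2/(\eta+\tau)\rfloor$. Choose $c_2$ so small that $JC_1\eta\le1$ and $|\tau\,y\cdot v|\le1$ for $|y|_\infty<J$. If $J=0$, the lemma is trivial. Otherwise, the Fejér kernel $\sum_{|y|<J}(1-|y|/J)e^{\mathrm iyx}$ is nonnegative, and it is at least $J/2$ within distance $1/J$ of $2\pi\mathbb Z$. Applying it to each coordinate and using (5), we obtain on $E_1$
$$
\begin{aligned}
P(E_2\mid\mathcal X)&\le\Big(\frac2J\Big)^d\sum_{y\in\mathbb Z^d,\ |y|_\infty<J}\big|E[e^{\mathrm i\tau y\cdot v(S_1)}\mid\mathcal X]\big|^l\\
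&\le\Big(\frac2J\Big)^d\sum_{y\in\mathbb Z^d}e^{-cl\tau^2|y|^2}\le\frac C{J^d}\Big(1+\frac1{\tau\sqrt l}\Big)^d .\qquad∎
\end{aligned}
$$

### A.2 Decomposition of $W$

Write $f_i=f(X_i)$, $q_{ij}=q(X_i,Y_j)$, and so on. Let $\xi_\nu$ and $\zeta_\nu$ be the scores of subject $\nu$ divided by $\sqrt N$ and by $N$, respectively. Put $\xi_{ij}=q_{ij}/(mn\sqrt V)$ for pairs from different arms, and $\xi_{\nu\nu'}=0$ within an arm. Then
$$
\frac{\hat\theta-\theta}{\sqrt V}=L+Q,\qquad L=\sum_\nu\xi_\nu,\qquad Q=\sum_{\nu<\nu'}\xi_{\nu\nu'},\qquad \zeta_\nu=\sum_{\nu'\neq\nu}E[\xi_{\nu\nu'}\xi_{\nu'}\mid Z_\nu].
$$
Here $\operatorname{Var}L=1$ and $Q\in\mathcal S(N^{-1/2})$.

Define $q_X(x,x')=E[q(x,Y)q(x',Y)]$ and $q_Y(y,y')=E[q(X,y)q(X,y')]$. Let $\equiv$ denote equality up to an element of $\mathcal S(N^{-3/2})$. With bars denoting sample averages, $\hat a=m^{-1}\sum_i(f_i+q_{i\cdot})^2-(\bar f+\bar q)^2$. Therefore
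$$
\begin{aligned}
\hat a\equiv{}&a+\frac{Eq^2}n-\frac am+\frac1m\sum_i(f_i^2-a)+\frac2n\sum_jf_j^*+\frac2{mn}\sum_{i,j}(f_iq_{ij}-f_j^*)\\
&-\frac2{m^2}\sum_{i<i'}f_if_{i'}+\frac2{n^2}\sum_{j<j'}q_Y(Y_j,Y_{j'}).
\end{aligned}
$$
The omitted terms are
$$
\frac1{mn^2}\sum_{i,j}(q_{ij}^2-Eq^2),\quad \frac1{mn^2}\sum_{i,\,j\ne j'}\{q_{ij}q_{ij'}-q_Y(Y_j,Y_{j'})\},\quad -\frac1{m^2}\sum_i(f_i^2-a),\quad -2\bar f\bar q-\bar q^2 .
$$
The first three lie in $\mathcal S(N^{-3/2})$ by definition, and the last does by Lemma 1.

Adding the corresponding formula for $\hat b$ gives $\Delta\equiv(2v_0-v_1)/N+\sum_\nu d_\nu+\sum_{\nu<\nu'}d_{\nu\nu'}$, where
$$
d_\nu=\xi_\nu^2-E\xi_\nu^2+2\zeta_\nu,\qquad Vd_{ij}=\frac{2(f_iq_{ij}-f_j^*)}{m^2n}+\frac{2(g_jq_{ij}-g_i^*)}{mn^2},
$$
$$
Vd_{ii'}=\frac{2q_X(X_i,X_{i'})}{m^2n}-\frac{2f_if_{i'}}{m^3},\qquad Vd_{jj'}=\frac{2q_Y(Y_j,Y_{j'})}{mn^2}-\frac{2g_jg_{j'}}{n^3}.
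$$
Thus $\Delta$ has degree at most 4, $\sum_\nu d_\nu\in\mathcal S(N^{-1/2})$, and $\Delta-\sum_\nu d_\nu\in\mathcal S(N^{-1})$.

Since $\sum_\nu Ed_\nu^2=\omega/N$, Lemma 1 gives $\Delta^2\equiv\omega/N+2\sum_{\nu<\nu'}d_\nu d_{\nu'}$ and $\Delta^3\equiv0$. Consequently,
$$
W=w_0+\sum_\nu w_\nu+\sum_{\nu<\nu'}w_{\nu\nu'}+R_*,\qquad R_*\in\mathcal S(N^{-3/2}), \tag{6}
$$
with
$$
w_0=-\frac zN\Big(v_0-\frac{v_1}2-\frac\omega8\Big),\qquad w_\nu=\xi_\nu-\frac z2d_\nu,\qquad w_{\nu\nu'}=\xi_{\nu\nu'}-\frac z2d_{\nu\nu'}+\frac z4d_\nu d_{\nu'} .
$$
The pair kernels are centered in each argument and satisfy
$$
mn\sqrt V\,w_{ij}=q_{ij}+O(N^{-1/2}), \tag{7}
$$
$$
N^2w_{ii'}=-\frac{z}{p^2\bar p\sigma^2}\,q_X(X_i,X_{i'})+\frac{z}{p^3\sigma^2}f_if_{i'}+\frac z4(Nd_i)(Nd_{i'}). \tag{8}
$$
Both right sides are bounded. Under (C2), the $r$th singular value of (7) is at least $c_0/2$. The kernel $q_X$ has singular values $\mu_1^2,\mu_2^2,\dots$, and the other two terms of (8) have rank at most one each. Since $z\ge c_0$, the $(r-2)$th singular value of (8) is at least $c$.

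### A.3 Low frequencies

Put $\hat\Psi(t)=e^{-t^2/2}\sum_{l=0}^{15}EH_l(W)(\mathrm it)^l/l!$. Consider the entire function
$$
\mathcal M(t)=e^{t^2/2}\sum_{l=0}^{15}\frac{(\mathrm it)^l}{l!}E\big[e^{\mathrm itL}(W-L)^l\big].
$$
We first show that it is bounded on the complex disc $|t|\le N^{1/8}$.

On this disc, $\varphi_\nu=Ee^{\mathrm it\xi_\nu}=\exp\{-t^2E\xi_\nu^2/2+O(N^{-9/8})\}$. Hence $e^{t^2/2}\prod_\nu\varphi_\nu=O(1)$. If $U\in\mathcal S(\varrho)$ has degree at most $D$, then
$$
E[e^{\mathrm itL}U]=\Big(\prod_\nu\varphi_\nu\Big)\sum_IE\Big[U_I\prod_{\nu\in I}\Big(\frac{e^{\mathrm it\xi_\nu}}{\varphi_\nu}-1\Big)\Big].
$$
Each factor in the inner product is $O(N^{-3/8})$, so $|e^{t^2/2}E[e^{\mathrm itL}U]|\le C\varrho N^{D/8}$.

The number $\varrho N^{D/8}$ is at most $N^{-1/4}$ for each of $Q$, $\sum_\nu d_\nu$ and $\Delta-\sum_\nu d_\nu$. By Lemma 1, it multiplies under products. The power $(W-L)^l$ is a bounded linear combination of products of at least $l$ of these statistics. Therefore $|\mathcal M|\le C$ on the disc.

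The functions $\mathcal M(t)$ and $e^{t^2/2}Ee^{\mathrm itW}=\sum_{l\ge0}EH_l(W)(\mathrm it)^l/l!$ have the same Taylor coefficients through degree 15. Cauchy's estimates and the maximum principle give $|\mathcal M(t)-e^{t^2/2}\hat\Psi(t)|\le C|t|^{16}N^{-2}$ on the disc. For real $t$, Taylor's formula for $e^{\mathrm it(W-L)}$ and the bound $\|W-L\|_{16}\le CN^{-1/2}$ now yield
$$
|Ee^{\mathrm itW}-\hat\Psi(t)|\le Ct^{16}\big(N^{-2}e^{-t^2/2}+N^{-8}\big),\qquad|t|\le N^{1/8}. \tag{9}
$$

### A.4 High frequencies

By conjugation it suffices to treat $N^{1/8}\le t\le N^\beta$. Put $s=t/(m\sqrt V)\asymp t/\sqrt N$.

In each range we choose a set $\mathcal B$ of subjects and a statistic $R$ of bounded degree with two properties. First, given the subjects outside $\mathcal B$, the variable $tW-R$ is a constant plus a sum of functions of single subjects. Second, $\|R\|_\ell\le C_\ell N^{-c}$ for all $\ell$, with $c$ independent of $\ell$. Lemma 2, applied conditionally with $\ell$ large, then gives
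$$
|Ee^{\mathrm itW}|\le CEe^{-\Lambda/4}+CN^{-2}. \tag{10}
$$

**Range 1: $s\le N^{2/r}$.** Let $\mathcal B$ contain $k$ subjects from each arm. Let $R$ be $t$ times the sum of the components of $W-L$ that meet $\mathcal B$. Then $\Lambda=k\Gamma(s)$, and Lemma 1 gives $\|R\|_\ell\le C_\ell t\sqrt k/N$.

- If $s\le c_0$, then (5) and (C1) give $\Gamma(s)\ge ct^2/N$. The choice $k=\lceil N^{9/8}/t^2\rceil$ gives $\Lambda\ge cN^{1/8}$ and $\|R\|_\ell\le C_\ell N^{-7/16}$.
- If $c_0\le s\le N^{2/r}$, then $t\le CN^{2/3}$. The choice $k=\lceil N^{3/5}\rceil$ gives $\Lambda\ge N^{1/10}$ by (C3), and $\|R\|_\ell\le C_\ell N^{-1/30}$.

In both cases $|Ee^{\mathrm itW}|\le CN^{-2}$.

For the other two ranges, fix $\varepsilon\in(0,1/6]$ with $\beta+r\varepsilon/2<2-4/r$. Let $\mathcal B$ consist of the first
$$
k=\min\{\lfloor m/2\rfloor,\lceil N^{2-\varepsilon}/t\rceil\}
$$
controls. Let $R/t$ be $\sum_{i<i'\le k}w_{ii'}$ plus the components of $R_*$ that meet $\mathcal B$. Lemma 1 gives $\|R\|_\ell\le C_\ell tk/N^2\le C_\ell N^{-\varepsilon}$. By (6), $\Lambda=k(1-|\varphi|^2)$, where
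$$
\varphi=E\Big[\exp\Big\{\mathrm it\Big(w_1+\sum_{\nu\notin\mathcal B}w_{1\nu}\Big)\Big\}\,\Big|\,Z_\nu,\ \nu\notin\mathcal B\Big].
$$
Set $\eta=(\log N)/\sqrt k$. Then (10) implies
$$
|Ee^{\mathrm itW}|\le CP(1-|\varphi|^2\le\eta^2)+CN^{-2},\qquad \eta\le C(\log N)\max\{N^{-1/2},\,t^{1/2}N^{-1+\varepsilon/2}\}. \tag{11}
$$

**Range 2: $s\ge N^{2/r}$ and $t\le N^{4/3}$.** Condition on the controls outside $\mathcal B$. Apply Lemma 3 to the treated subjects, with kernel (7), $d=r$ and $\tau\asymp tN^{-3/2}$. The quantity in braces in that lemma is at most $C(\eta+\tau+\eta N/t+N^{-1/2})$. In this range,
$$
\eta\le CN^{-1/4}\log N,\qquad \tau\le CN^{-1/6},\qquad \frac{\eta N}t\le C(\log N)\max\{N^{-2/r},N^{-1/6}\}.
$$
As $2/r\le1/6$, the quantity in braces is $O(N^{-2/r}\log N)$. Hence $|Ee^{\mathrm itW}|\le CN^{-2}(\log N)^r$.

**Range 3: $N^{4/3}\le t\le N^\beta$.** Condition instead on the treated subjects. Apply Lemma 3 to the $m-k\ge m/2$ remaining controls, with kernel (8), $d=r-2$ and $\tau=t/N^2\le C\eta$. The quantity in braces is at most
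$$
C\eta\Big(1+\frac{N^{3/2}}t\Big)\le CN^{\varepsilon/2}(\log N)\max\Big\{\frac{\sqrt t}N,\sqrt{\frac Nt}\Big\}\le CN^{\varepsilon/2-2/r}\log N .
$$
By (11) and the choice of $\varepsilon$, we get $|Ee^{\mathrm itW}|\le CN^{-\beta-\varepsilon}(\log N)^r$.

Together, the three ranges give
$$
\int_{N^{1/8}}^{N^\beta}|Ee^{\mathrm itW}|\,\frac{dt}t\le CN^{-\beta}. \tag{12}
$$

### A.5 Proof of part (b)

Let $\Psi$ be the distribution function of the signed density $\phi\sum_{l=0}^{15}EH_l(W)H_l/l!$. Its Fourier transform is $\hat\Psi$. The moments of $W$ are bounded by Lemma 1, so $|\Psi'|\le C$. Esseen's smoothing inequality [20, Chapter V] states that, for every $t_0>0$,
$$
\sup_x|P(W\le x)-\Psi(x)|\le C\int_{-t_0}^{t_0}\frac{|Ee^{\mathrm itW}-\hat\Psi(t)|}{|t|}\,dt+\frac{C\sup|\Psi'|}{t_0}.
$$
Take $t_0=N^\beta$. By (9), (12) and the Gaussian decay of $\hat\Psi$, the right side is $O(N^{-\beta})$.

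The test rejects exactly when $L+Q-z(\sqrt{1+\Delta}-1)>-\delta$. The left side differs from $W$ by at most $C\Delta^4$ for every $\Delta\ge-1$. Since $\beta<2$ and $\|\Delta\|_\ell\le C_\ell N^{-1/2}$ for all $\ell$, Markov's inequality gives $P(C\Delta^4>N^{-\beta})=O(N^{-2})$. Hence $\mathcal P=1-\Psi(-\delta)+O(N^{-\beta})$, which is (3).

### A.6 Cumulants and proof of part (a)

Write $L'=\sum_\nu w_\nu$ and $Q'=\sum_{\nu<\nu'}w_{\nu\nu'}$. By Hölder's inequality, removing $R_*$ from (6) changes each fixed cumulant by $O(N^{-3/2})$.

Expand by multilinearity a joint cumulant with $l$ entries $L'$ and $k$ entries $Q'$. Each term is $O(N^{-l/2-3k/2})$. It vanishes unless its index sets form a connected system in which every index occurs at least twice. A nonzero term therefore has at most $\min\{k+1,\lfloor k+l/2\rfloor\}$ distinct indices.

It follows that cumulants of order five or more are $O(N^{-3/2})$. In orders three and four, joint cumulants with $l\le1$ are also $O(N^{-3/2})$. For $l=k=2$, the only terms that matter are paths on three indices with the linear entries at the two ends.

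Up to $O(N^{-3/2})$, the cumulants $\mathfrak c_l$ of $W$ are thus $\mathfrak c_1=w_0$ and
$$
\mathfrak c_2=\sum_\nu Ew_\nu^2+\sum_{\nu<\nu'}Ew_{\nu\nu'}^2=1-\frac{z\gamma}{\sqrt N}+\frac{v_0+z^2\omega/4}N,
$$
$$
\mathfrak c_3=\sum_\nu Ew_\nu^3+6\sum_{\nu<\nu'}Ew_\nu w_{\nu'}w_{\nu\nu'},
$$
$$
\mathfrak c_4=\sum_\nu\big\{E\xi_\nu^4-3(E\xi_\nu^2)^2+12E\xi_\nu^2\zeta_\nu+12E\zeta_\nu^2\big\}=\frac\rho N .
$$

In $\mathfrak c_3$, the part free of $z$ is $\kappa/\sqrt N$, and the parts of degree at least two in $z$ are $O(N^{-3/2})$. The linear part is $-\frac{3z}2(\Sigma_1+2\Sigma_2+2\Sigma_3-\Sigma_4)$, where the formulas of A.2 give, up to $O(N^{-2})$,
$$
\Sigma_1=\sum_\nu E\xi_\nu^2d_\nu=\frac{\langle\xi^4+2\xi^2\zeta\rangle-v_2}N,\qquad \Sigma_2=\sum_\nu E\zeta_\nu d_\nu=\frac{\langle\xi^2\zeta+2\zeta^2\rangle}N,
$$
$$
\Sigma_3=\sum_{\nu<\nu'}E\xi_\nu\xi_{\nu'}d_{\nu\nu'}=\frac{\langle2\xi^2\zeta+\zeta^2\rangle-v_2}N,\qquad \Sigma_4=\sum_{\nu<\nu'}E[\xi_\nu d_\nu]\,E[\xi_{\nu'}d_{\nu'}]=\frac{\gamma^2}{2N}.
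$$
In $\Sigma_3$, pairs from different arms contribute $2\langle\xi^2\zeta\rangle/N$, and pairs within an arm contribute the rest. Therefore
$$
\mathfrak c_3=\frac\kappa{\sqrt N}-\frac{3z(2\chi-\gamma^2)}{4N}+O(N^{-3/2}).
$$

The number $EH_l(W)/l!$ is the coefficient of $y^l$ in $\exp\{\mathfrak c_1y+(\mathfrak c_2-1)y^2/2+\mathfrak c_3y^3/6+\cdots\}$. Up to $O(N^{-3/2})$, these coefficients for $l=1,\dots,6$ are
$$
\mathfrak c_1,\quad\frac{\mathfrak c_2-1}2,\quad\frac{\mathfrak c_3}6,\quad\frac1N\Big(\frac\rho{24}+\frac{z^2\gamma^2}8\Big),\quad-\frac{z\gamma\kappa}{12N},\quad\frac{\kappa^2}{72N}.
$$
Those for $7\le l\le15$ are $O(N^{-3/2})$. Substituting into (3) with $\beta=3/2$, and using $H_l(-x)=(-1)^lH_l(x)$, proves (2). ∎

Conditions (C2) and (C3) were used only for $s>c_0$. Taking $t_0=c_0m\sqrt V$ in A.5 therefore gives the usual Berry–Esseen rate under (C1) alone:
$$
|\mathcal P-\Phi(\delta)|\le CN^{-1/2}. \tag{13}
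$$

## Appendix B: Proof of Theorem 2

We have $\delta=(z+u)\sqrt{N/N_0}-z$, with $z+u>0$ and $\theta\asymp N_0^{-1/2}$. Also $N_*/N_0=1+O(\theta)$. If $N\le N_0/2$, then $\Phi(\delta)\le\pi_0-c$. If $N\ge2N_0$, then $\Phi(\delta)\ge\pi_0+c$. In both cases (13) gives the conclusion for large $N$.

Now let $N_0/2\le N\le2N_0$. Define
$$
\Psi_N(x)=\Phi(x)+\phi(x)\{A(x)N^{-1/2}+B(x)N^{-1}\}.
$$
On any fixed bounded interval, $\Psi_N'\ge c$ for large $N$. Evaluate $A,A',B$ at $u$, and put
$$
D=AA'-B-\tfrac12uA^2,\qquad x_N=u-AN^{-1/2}+DN^{-1}.
$$
Taylor's formula gives $\Psi_N(x_N)=\pi_0+O(N^{-3/2})$. By (2), $\mathcal P-\pi_0$ has the sign of $\delta-x_N$ whenever $|\delta-x_N|\ge C_1N_0^{-3/2}$.

Holding $(F,G,\lambda)$ fixed, regard
$$
\delta-x_N=(z+u)\big(\sqrt{N/N_0}-1\big)+AN^{-1/2}-DN^{-1}
$$
as a function of a real variable $N$. Its derivative is at least $c/N_0$ on $[N_0/2,2N_0]$. By (4),
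$$
\sqrt{\frac{N_*}{N_0}}=1-\frac{A}{(z+u)\sqrt{N_0}}+\Big\{\frac D{z+u}-\frac{A^2}{(z+u)^2}\Big\}\frac1{N_0}+O(N_0^{-3/2}),
$$
so its value at $N_*$ is $O(N_0^{-3/2})$. For $C$ large enough, it therefore exceeds $C_1N_0^{-3/2}$ when $N\ge N_*+C\theta$. It is below $-C_1N_0^{-3/2}$ when $N\le N_*-C\theta$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Stability near a regular baseline

Regularity implies $a+b>0$ at the baseline. The functions $f,g,q$ differ uniformly from their baseline versions by $O(N^{-1/2})$. This gives (C1).

Let $F'$ and $G'$ denote densities with respect to $F+F_0$ and $G+G_0$. The singular values of $q$ are those of the kernel $q(x,y)\sqrt{F'(x)G'(y)}$ under these dominating measures. This kernel is within $O(N^{-1/4})$ of its baseline version in Hilbert–Schmidt norm. This gives (C2).

For (C3), write $\Gamma$ as a sum of expectations of $1-\cos$, as in (5). The inequality $1-\cos(x+y)\le2(1-\cos x)+y^2$ shows that the baseline function $\Gamma_0$ satisfies
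$$
\Gamma_0(s)\le2\Gamma(s)+C(s^2/N+N^{-1/2}).
$$
For $c_0\le s\le N^{1/6}$, the left side is at least $cN^{-5/12}$ and the last term is $O(N^{-1/2})$. Hence (C3) holds for large $N$ and every $r\ge12$.

In the rest of this appendix, all quantities refer to the baseline.

### C.2 Case (i)

The variable $G_{0,tk}(Y_{tk})$ is uniform. By the absolute continuity assumption, $G_{0,tk}(X_{tk})$ has a conditional Lebesgue density given the other coordinates. Now $f(X)$ equals $-2G_{0,tk}(X_{tk})/(TK)$ plus a function of those coordinates, so $f(X)$ has a density. The Riemann–Lebesgue lemma gives $\inf_{s\ge s_0}\Gamma(s)>0$.

Suppose that $q$ had finite rank. Then almost all rows $h(x,\cdot)$ would lie in a subspace of $L^2(G_0)$ of some finite dimension $d$. Take any finite family of these rows. Outside a null set, their expansions in a fixed basis hold pointwise, and we can choose $d$ points there at which the basis has an invertible evaluation matrix. Each row of the family is then determined by its values at those points.

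Since $h$ takes at most $2TK+1$ values, there are at most $(2TK+1)^d$ distinct rows. Then $f(X)$ takes finitely many values, a contradiction. Thus $q$ has infinite rank.

### C.3 Case (ii)

The kernel $q$ is the average of the doubly centered kernels $q_{tk}$ of the individual measurements. With full joint support, a sum of centered functions of distinct coordinates vanishes only if every summand does. Hence $\operatorname{rank}q=\sum_{t,k}\operatorname{rank}q_{tk}$.

Taking successive differences is injective on centered functions. The rank of $q_{tk}$ is therefore that of the matrix obtained by differencing $\operatorname{sgn}(y-x)$ in both arguments. This matrix has order $L_{tk}-1$ and is skew-symmetric and tridiagonal, with nonzero entries next to the diagonal. Its rank is $2\lfloor(L_{tk}-1)/2\rfloor$. Thus $\operatorname{rank}q\ge12$.

Some measurement has at least three levels. Let $p_1,p_2,p_3$ be the probabilities of its first three levels under $G_0$. Moving this coordinate from level 1 to 2 lowers $f$ by $(p_1+p_2)/(TK)$, and moving it from 2 to 3 lowers $f$ by $(p_2+p_3)/(TK)$. Put
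$$
y=\frac{p_2+p_3}{p_1+p_2},\qquad s'=\frac{s(p_1+p_2)}{2\pi TK}.
$$
Let $\|\cdot\|$ denote distance to the nearest integer. Full support gives $\Gamma(s)\ge c(\|s'\|^2+\|s'y\|^2)$.

By the Borel–Cantelli lemma, almost every $y$ satisfies $\|ly\|\ge c_yl^{-5/4}$ for all integers $l\ge1$. As $y$ is a nonconstant rational function of the cell probabilities, this holds for almost every $G_0$. Let $l$ be the integer nearest to $s'$. If $l=0$, then $\|s'\|\ge cs_0$. Otherwise $c_yl^{-5/4}\le y\|s'\|+\|s'y\|$. In both cases $\Gamma(s)\ge cs^{-5/2}$ for $s\ge s_0$.

### C.4 Case (iii)

Let $X'$ be an independent copy of $X$, and put $D_f(s)=\|e^{\mathrm is\{f(X)-f(X')\}}-1\|_2$. Define $D_g$ in the same way, so that $2\Gamma(s)=D_f(s)^2+D_g(\lambda_0s)^2$.

Both functions are even and subadditive. By (5), both are at least $c|s|$ for $|s|\le1$. The set where either function is at most $2\eta$ therefore meets each unit interval in a set of diameter $O(\eta)$.

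Restrict $\lambda_0$ to a compact subset of $(0,\infty)$, and let $S\ge1$. Suppose that $\Gamma(s)\le\eta^2$ for some $s\in[S,2S]$. Then each of $s$ and $\lambda_0s$ lies in one of $O(S)$ fixed sets of diameter $O(\eta)$. Each pair of sets confines $\lambda_0$ to an interval of length $O(\eta/S)$. The exceptional values of $\lambda_0$ thus have measure $O(S\eta)$.

Take $S=2^l$ and $\eta=S^{-5/4}$. By the Borel–Cantelli lemma, almost every $\lambda_0$ satisfies $\Gamma(s)\ge s^{-5/2}$ for all large $s$. The zero sets of $D_f$ and $D_g$ are countable, so $\Gamma$ has a positive zero for only countably many $\lambda_0$. Continuity of $\Gamma$ completes the proof. ∎
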